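# Convergence Time in Congestion Games with Exponential and Other Non-Integral Costs: Counting and Number-Theoretic Approaches

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds on the number of improving moves needed to reach an exact pure-strategy Nash equilibrium (PSNE) in unweighted congestion games with general, explicitly listed strategies, where all resources have one prescribed cost function. The number of values that Rosenthal's potential can take is a trivial upper bound. We first show that for every cost function this bound is nearly attained, whichever improving moves are chosen, if polynomially more resources are allowed.

We then consider the cost $\theta^x$ with $\theta>1$, $n$ players and $m$ resources. For transcendental $\theta$, the worst case lies between $\lfloor(m/\mathcal O(n^2\log m))^{n-1}\rfloor$ and $(m+1)^n$. For algebraic $\theta$ of degree $\delta$ and Mahler measure $M$, it is $(M^nm^\delta)^{1+o(1)}$ when $\delta<n\le m^{1/4}$. This disproves the claim of Irfan, Chan and Soundy that best responses converge in polynomial time in exponential-cost multidimensional congestion games with logarithmic total load and polynomial coefficients. For games of polynomial size with integer parameters, the true worst case is $n^{\Theta(\log n)}$, and the claim holds for another base exactly when that base is algebraic.

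Finally, we characterize the cost functions that guarantee polynomial convergence on identical resources, and we give conditional lower bounds for all algorithms through non-uniform reductions.

## 1 INTRODUCTION

The simplest way to find an equilibrium of a congestion game is to let the players improve their strategies one at a time. Rosenthal [1973] showed that in an unweighted game every such move lowers a potential function, so the process ends in a pure-strategy Nash equilibrium (PSNE). When costs are integers, each move lowers the potential by at least one, and the range of the potential bounds the number of moves.

Work on the speed of these dynamics has followed two main lines. On the negative side, computing a PSNE is PLS-complete, and all paths to one can be exponentially long [Fabrikant et al., 2004, Ackermann et al., 2008]. Scheder and Tantow [2025] prove such results for exponential costs, even for approximate equilibria. These constructions choose a cost function for each resource, with exponentially large coefficients. Ackermann et al. [2008] also characterize the *strategy spaces* that guarantee fast convergence.

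On the positive side, weighted potentials exist for linear and exponential costs [Fotakis et al., 2005, Panagopoulou and Spirakis, 2007, Harks et al., 2011]. In $k$-dimensional congestion games ($k$-DCGs), where demands are vectors, only certain costs of these two kinds guarantee a PSNE [Klimm and Schütz, 2022]. Irfan et al. [2024] derive running times for both kinds by bounding the potential. Their Theorem 13 asserts polynomial convergence for exponential costs when the coefficients are polynomial and the total load is logarithmic in the number of players.

The proof of that theorem counts moves that save the mover at least one unit. Integer parameters do not make exponential costs integral, however. Under the cost $e^x$, a player who trades seven resources of load 2 for nineteen of load 1 saves about $0.076$. This raises the questions studied here: *Can small gains really make the dynamics slow? For which cost functions is polynomial convergence guaranteed?*

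**Table 1:** Worst-case number of moves, with $n$ players and $m$ resources. The first four rows concern unweighted games with identical resources. $V$ is the number of possible values of the potential, and $\theta>1$. Lower bounds are rounded down, hold for every choice of improving moves, and use polynomially many strategies.

| Cost | Restrictions | Lower bound | Upper bound |
|---|---|---|---|
| Any | lower bound uses $\mathcal O(mn^3\log m)$ resources | $\frac1{32}\big(\frac{V}{nm+1}\big)^{1-1/\log(m+1)}$ | $V$ |
| $\theta^x$, $\theta$ transcendental | | $\big(\frac{m}{2^{16}n^2\log m}\big)^{n-1}$ | $(m+1)^n$ |
| $\theta^x$, degree $\delta$, Mahler measure $M$ | $\delta<n\le m^{1/4}$ | $(M^nm^\delta)^{1-o(1)}$ | $(M^nm^\delta)^{1+o(1)}$ |
| $\sqrt x$, $1/x$, $\ln(1+x)$ | $m$ a suitable polynomial in $n$ | $2^{\Omega(n/\log n)}$ | $(m+1)^n$ |
| Exponential $k$-DCG, base $e$ | integer parameters, load $\mathcal O(\log n)$, polynomial size and coefficients | $n^{\Omega(\log n)}$ | $n^{\mathcal O(\log n)}$ best responses |

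### Our Contributions

Our main result is that, for unweighted games with any one cost function, counting the values of the potential is essentially the best possible convergence analysis (Section 3). We extract well-separated weights from those values and use them to drive a counter that the players cannot shortcut.

For exponential costs, the count depends on the arithmetic of the base (Section 4). With a fixed number $n\ge2$ of players, the costs $2^x$ and $3^x$ give convergence in $\mathcal O(m)$ moves, whereas $e^x$ can require $m^{n-1-o(1)}$. It follows that Theorem 13 of Irfan et al. [2024] is false as stated. No unbounded function can replace its logarithmic bound on the load, and no rule for choosing moves repairs it.

We then show that a cost function guarantees polynomial convergence on identical resources exactly when its values are small integer combinations of boundedly many reals (Section 5). For $x^\gamma$, this happens exactly when $\gamma$ is a non-negative integer. Section 6 gives conditional lower bounds for arbitrary algorithms. Table 1 summarizes the bounds on the dynamics.

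Several ingredients have precedents. Our counter is a Gray-code construction in the tradition of long paths in local search [Horn et al., 1994]; see Heimann et al. [2026] for recent lower bounds against all pivoting rules. Mei [2026] uses pigeonhole polynomials to simulate separated weights in a lower bound for strategy iteration. The link between Mahler measure and the number of polynomial values is known from Bernoulli convolutions [Garsia, 1962, Breuillard and Varjú, 2020]. Section 6 uses a circuit encoding of Krentel [1990]. In the other direction, Ganian et al. [2026] show that local search with constant-size swaps is fixed-parameter tractable in the number of distinct weights. Our games have only $n$ distinct resource costs, but one move may exchange many resources.

## 2 PRELIMINARIES

A $k$-DCG has $n$ players and $m$ resources. Player $i$ has a demand vector $\mathbf d_i\in\mathbb Z_{\ge0}^k$ and an explicitly listed set of at most $p$ strategies, each a non-empty set of resources. In a profile $\mathbf s$, resource $r$ has load $\mathbf x_r(\mathbf s)=\sum_{i:r\in s_i}\mathbf d_i$, and player $i$ pays $\sum_{r\in s_i}c_r(\mathbf x_r(\mathbf s))$. We write $\log$ for the base-2 logarithm. We use two classes of games.

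- For $c:\{1,2,\dots\}\to\mathbb R$, a *$c$-game* has $k=1$, unit demands, and cost function $c$ on every resource.
- For $\theta>1$, a *$\theta$-exponential $k$-DCG* has $c_r(\mathbf x)=a_r\theta^{\mathbf z\cdot\mathbf x}+b_r$, where $a_r$, $b_r$ and the entries of $\mathbf z$ are non-negative integers. Its *total load* is $L=\sum_i\mathbf z\cdot\mathbf d_i$.

**Definition 1.** *An improving move is a change of one player's strategy that strictly lowers that player's cost. A PSNE is a profile without improving moves. A game forces $T$ steps if it has a profile from which every sequence of improving moves ending in a PSNE has length at least $T$.*

The *best-response algorithm* makes only improving moves, each to a cheapest strategy of the mover. It therefore needs at least $T$ iterations from such a profile.

For a cost function $c$, let $F(x)=c(1)+\dots+c(x)$ and $F(0)=0$. Rosenthal's potential of a $c$-game is $\Phi(\mathbf s)=\sum_rF(x_r(\mathbf s))$. Every move changes $\Phi$ and the mover's cost by the same amount. Let $D$ be the difference operator, so that $DF(h)=F(h+1)-F(h)$.

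**Definition 2.** *For positive integers $n,m,B$ and $2\le\kappa\le n$, let*
$$V_c(n,m)=\big|\{F(x_1)+\dots+F(x_m): x_r\in\{0,\dots,n\}\}\big|,$$
$$Z_\kappa(n,B)=\Big\{\sum_{h=0}^{n-\kappa}\lambda_hD^\kappa F(h):\ \lambda_h\in\mathbb Z,\ \sum_h|\lambda_h|\le B\Big\}.$$

A value of the potential is determined by the number of resources with each positive load, so $V_c(n,m)\le(m+1)^n$.

## 3 GENERAL COST: A COUNTING APPROACH

Fix any cost function $c$. The construction has three procedures. The first finds rapidly growing weights in $Z_\kappa$, the second attaches these weights to interactions among $\kappa$ players, and the third arranges such interactions into a counter.

### Procedure 1: Extract Separated Weights

**Lemma 3.** *If $A\subset\mathbb R$ is finite and $|A|\ge2^t$, there are positive $\varepsilon_0,\dots,\varepsilon_{t-1}\in A-A$ with $\varepsilon_{l+1}\ge2\varepsilon_l$. They satisfy*
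$$\varepsilon_l-\sum_{j=i}^{l-1}\varepsilon_j\ge\varepsilon_i\qquad(0\le i\le l<t).\tag{1}$$

*Proof.* Let $\varepsilon_{t-1}=\max A-\min A$. One closed half of $[\min A,\max A]$ contains at least $2^{t-1}$ points of $A$, and their diameter is at most $\varepsilon_{t-1}/2$. Repeat with these points. Inequality (1) follows by induction on $l$. □

### Procedure 2: Realize a Prescribed Potential

Suppose that each player $i$ chooses a *label* $\xi_i$ from a finite non-empty set $X_i$. A *$\kappa$-pattern* is a function $\prod_{i\in I}\mathbb 1[\xi_i\in A_i]$, where $|I|\le\kappa$ and $A_i\subseteq X_i$.

**Lemma 4.** *Let $n\ge\kappa$, and let $\Psi$ be a linear combination of $Q$ $\kappa$-patterns with coefficients in $Z_\kappa(n,B)$. There is an $n$-player $c$-game whose strategies correspond bijectively to the labels and whose potential is $\Psi$ plus a constant. It has at most $3^\kappa BQ+n+2\sum_i\lceil\log|X_i|\rceil$ resources.*

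*Proof.* The function $\Psi$ is a sum of at most $BQ$ terms $\pm D^\kappa F(h)\prod_{i\in I}y_i$, where $y_i=\mathbb 1[\xi_i\in A_i]$ and $0\le h\le n-\kappa$. We realize each term with its own resources. By adding players with $A_i=X_i$, assume $|I|=\kappa$. Then
$$D^\kappa F(h)\prod_{i\in I}y_i=\sum_{J\subseteq I}(-1)^{\kappa-|J|}F\Big(h+\sum_{i\in J}y_i\Big).\tag{2}$$
Indeed, if all $y_i=1$, this is the expansion of $D^\kappa F(h)$. If some $y_i=0$, the summands cancel in pairs.

Choose $h$ players outside $I$. For $J\subseteq I$ and $\sigma\in\{0,1\}^J$, define a resource $r(J,\sigma)$. The $h$ chosen players use it in all their strategies, a player $i\in J$ uses it exactly when $y_i\ne\sigma_i$, and nobody else uses it.

The resource $r(J,\mathbf 0)$ contributes $F(h+\sum_{i\in J}y_i)$ to the potential. For fixed $J$, the contributions of all $2^{|J|}$ resources sum to a constant. Hence those with $\sigma\ne\mathbf 0$ together contribute $-F(h+\sum_{i\in J}y_i)$ plus a constant. We can thus realize each summand of (2) with either sign, using at most $\sum_J2^{|J|}=3^\kappa$ resources per term.

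Finally, give player $i$ one private resource that is always used, and two private resources for each bit of a binary encoding of its label. The value of the bit selects one of the two. This adds a constant to the potential and makes the strategies distinct and non-empty. □

### Procedure 3: Build a Counter

Let $q\ge1$, $b\ge3$ and $K=2^{b-1}$, so that $4$ divides $K$. For $\mathbf u\in\mathbb Z_{2K}^q$, put $u_0=g_0=1$ and define, for $1\le j\le q$,
$$o_j=\begin{cases}0&\text{if }u_{j-1}\equiv0,1\pmod 4,\\K&\text{if }u_{j-1}\equiv2,3\pmod 4,\end{cases}\qquad g_j=(u_j-o_j)\bmod 2K.$$
We think of $g_j$ as the progress of digit $j$ along half of a cycle. The map $\mathbf u\mapsto\mathbf g$ is a bijection, and $g_j\equiv u_j\pmod4$.

Call $\mathbf u$ *valid* if, for every $j$, we have $g_j\le K$, and $g_j=0$ whenever $g_{j-1}$ is even. In a valid vector, all entries of $\mathbf g$ after an even entry vanish. List the valid vectors in increasing order of the $qb$-bit number
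$$G(\mathbf u)=\sum_{j=1}^qg_j2^{b(q-j)},$$
that is, in lexicographic order of $\mathbf g$. The list starts at $\mathbf u=\mathbf g=\mathbf 0$ and ends at $\mathbf g=(K,0,\dots,0)$.

**Lemma 5.** *The list has more than $(K/2)^q$ entries. For valid $\mathbf u$ and $\mathbf u'$, we have $\mathbf u'=\mathbf u+\mathbf e_j$ for some unit vector $\mathbf e_j$ if and only if $\mathbf u'$ immediately follows $\mathbf u$.*

*Proof.* The list contains $\mathbf g=\mathbf 0$ and all $\mathbf g$ whose entries are odd and less than $K$. This gives the count.

Let $\mathbf u'=\mathbf u+\mathbf e_j$, with both vectors valid. Then $\mathbf g$ and $\mathbf g'$ agree before position $j$, and $g_j'=g_j+1$. Only the offset $o_{j+1}$ can change. Call the entries after position $j$ the *tail*.

- If $g_j$ is even, then $\mathbf g$ has the zero tail, which is its only valid tail. The offset does not change, so $\mathbf g'$ also has the zero tail.
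- If $g_j$ is odd, then $\mathbf g'$ has the zero tail by validity. The offset changes by $K$, so the tail of $\mathbf g$, if non-empty, is $(K,0,\dots,0)$. This is the largest valid tail.

In both cases $\mathbf u'$ immediately follows $\mathbf u$.

For the converse, it now suffices to find a valid $\mathbf u+\mathbf e_j$ for each valid $\mathbf u$ other than the last. If all entries of $\mathbf g$ are odd, take $j=q$. Otherwise, let $g_i$ be the first even entry. If $g_i<K$, take $j=i$, which increments $g_i$ and keeps the zero tail. If $g_i=K$, then $i\ge2$. Take $j=i-1$, which increments the odd entry $g_{i-1}$ and resets $g_i$ to $0$. □

A player who controls a digit could jump to any of its values. We prevent this by tying each digit to a second player, who follows it.

**Theorem 6.** *Let $n\ge2$, $B\ge1$, $p\ge16$, and $1\le U\le\min\{|Z_2(n,B)|,\,p^{\lfloor n/2\rfloor}\}$. There is a $c$-game with $n$ players, at most $p$ strategies per player and at most $220B\log U+n$ resources that forces $\lfloor U^{1-3/\log p}/32\rfloor$ steps.*

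*Proof.* If the claimed number of steps is zero, give each player one private resource. Otherwise, let $q=\lceil\log U/\log p\rceil$. Then $1\le q\le n/2$ and $8^q\le8U^{3/\log p}$, so $U\ge2^{3q+2}$. Put $t=\lfloor\log U\rfloor$ and $b=\lfloor(t-2)/q\rfloor$. We have
$$b\ge3,\qquad t-1-q\le qb\le t-2,\qquad 2^b\le U^{1/q}\le p.$$
Lemma 3, applied to $Z_2(n,B)$, gives weights $\varepsilon_0,\dots,\varepsilon_{qb+1}\in Z_2(n,2B)$.

*The potential.* For each $j\le q$, a *digit player* chooses $u_j\in\mathbb Z_{2K}$ and a *follower* chooses $f_j\in\mathbb Z_{2K}$, where $K=2^{b-1}$. The remaining players have one label each. A profile is *legal* if $\mathbf u$ is valid and $u_j-f_j\in\{0,1\}$ for all $j$.

Let $\rho_j\in\{0,1\}$ be the parity of $u_j-f_j$. Let $\mathrm{viol}$ be the number of indices $j$ at which validity fails, plus the number of pairs $(j,l)$ such that the residues $u_j$ and $f_j+\rho_j$ differ in bit $l$. Thus $\mathrm{viol}=0$ exactly at legal profiles. Define
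$$\Psi=\varepsilon_{qb+1}\cdot\mathrm{viol}+\varepsilon_0\sum_{j=1}^q\rho_j-\sum_{l=0}^{qb-1}\varepsilon_{l+1}\,\mathrm{bit}_l(G(\mathbf u)).$$

*The size.* Index $j$ needs the following 2-patterns.

- Failure of validity needs 4, one for each value of $u_{j-1}\bmod4$.
- Each of the $b$ bit comparisons needs 8, obtained by fixing the parities of $u_j$ and $f_j$ and the relevant bit of $u_j$.
- The parity $\rho_j$ needs 2.
- Each of the $b$ bits of $g_j$ needs 2, one for each value of $o_j$.

The total is at most $(10b+6)q\le12bq$. Lemma 4 realizes $\Psi$ with at most $9\cdot2B\cdot12bq+n+4bq\le220B\log U+n$ resources.

*The dynamics.* Start with all $u_j=f_j=0$, which is legal. One move changes the last two terms of $\Psi$ by at most $\sum_{l=0}^{qb}\varepsilon_l$ in total. By (1), this is less than $\varepsilon_{qb+1}$, so improving moves preserve legality. A legal move of a digit player changes $u_j$ by $\pm1$, because $f_j$ is fixed. By Lemma 5, each improving move advances $\mathbf u$ by at most one place in the list.

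Next, a legal profile is not a PSNE unless $\mathbf u$ is last in the list. If some $\rho_j=1$, follower $j$ can set $f_j=u_j$ and gain $\varepsilon_0$. Otherwise, by Lemma 5, some digit player can legally move $\mathbf u$ to its successor. This increases $G$, so by (1) it lowers the last term of $\Psi$ by at least $\varepsilon_1$. It raises the middle term by only $\varepsilon_0<\varepsilon_1$, so it is improving.

The number of steps forced is therefore at least
$$(K/2)^q=2^{qb-2q}\ge2^{t-1-3q}\ge\frac{U}{4\cdot8^q}\ge\frac{U^{1-3/\log p}}{32}.\qquad\square$$

It remains to compare $Z_\kappa$ with the set of values of the potential.

**Lemma 7.** *For $n\ge\kappa\ge2$, we have $V_c(n,m)\le|Z_\kappa(n,mn^\kappa)|\prod_{j=1}^{\kappa-1}(mn^j+1)$.*

*Proof.* The discrete Taylor formula gives
$$F(x)=\sum_{j=1}^{\kappa-1}\binom xjD^jF(0)+\sum_{h=0}^{x-\kappa}\binom{x-1-h}{\kappa-1}D^\kappa F(h).$$
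The coefficients in the second sum add up to $\binom x\kappa$. Sum the formula over $m$ loads, each at most $n$. The coefficient of $D^jF(0)$ is then an integer in $[0,mn^j]$, and the remainder lies in $Z_\kappa(n,mn^\kappa)$. □

**Theorem 8.** *Let $c$ be any cost function, let $n,m\ge2$, and let $V=V_c(n,m)$. In a $c$-game with $n$ players and at most $m$ resources, every sequence of improving moves is shorter than $V$. Conversely, some $c$-game with $n$ players, at most $221mn^3\log(m+1)$ resources and at most $(m+1)^3$ strategies per player forces*
$$\Big\lfloor\tfrac1{32}\Big(\frac V{nm+1}\Big)^{1-1/\log(m+1)}\Big\rfloor\ \text{ steps.}$$

*Proof.* The first claim holds because $\Phi$ strictly decreases. For the second, let $U=V/(nm+1)$. The claim is trivial if $U<1$. Otherwise, apply Theorem 6 with $B=mn^2$ and $p=(m+1)^3$. Its hypotheses follow from Lemma 7 and from $U\le(m+1)^n\le p^{\lfloor n/2\rfloor}$. □

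## 4 EXPONENTIAL COST FUNCTIONS

Fix $\theta>1$. Let $W_\theta(d,B)$ be the number of distinct values $Q(\theta)$, where $Q$ ranges over integer polynomials of degree less than $d$ whose coefficient vector satisfies $\|Q\|_1\le B$. For $c(x)=\theta^x$ we have $D^\kappa F(h)=\theta^{h+1}(\theta-1)^{\kappa-1}$. Also, the potential is a sum of at most $nm$ terms from $\{\theta,\dots,\theta^n\}$. Hence
$$|Z_\kappa(n,B)|=W_\theta(n-\kappa+1,B),\qquad V_c(n,m)\le W_\theta(n,nm).\tag{3}$$

If $\theta$ is algebraic, let $P=a\prod_{i=1}^\delta(X-\theta_i)$ be its primitive minimal polynomial in $\mathbb Z[X]$, with $a>0$. Its *Mahler measure* is $M=a\prod_i\max\{1,|\theta_i|\}\ge\theta$.

**Lemma 9.** *We always have $W_\theta(d,B)\le(2B+1)^d$. If $\theta$ is transcendental, then $W_\theta(d,B)\ge(B/d)^d$. If $\theta$ is algebraic, there is a constant $C=C(\theta)$ such that, for all $d\ge\delta$,*
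$$W_\theta(d,B)\le CB^\delta M^d,\qquad\text{and}\qquad W_\theta(d,B)\ge\frac{B^\delta M^d}{Cd^{3\delta/2}}\ \text{ if }B\ge d^2.$$

The first two bounds count coefficient vectors, and the last two are volume estimates. The complete proof is in the Appendix.

### IDENTICAL RESOURCES

Let $T_\theta(n,m)$ be the largest number of steps forced by a $\theta^x$-game with $n$ players, at most $m$ resources and at most $m^2$ strategies per player.

**Theorem 10.** *Let $\theta>1$ and $n,m\ge2$.*

1. *If $\theta$ is transcendental, then*
$$\Big\lfloor\Big(\frac m{2^{16}n^2\log m}\Big)^{n-1}\Big\rfloor\le T_\theta(n,m)\le(m+1)^n.$$
2. *If $\theta$ is algebraic, then $T_\theta(n,m)=(M^nm^\delta)^{1+o(1)}$ as $m\to\infty$, uniformly over $\delta<n\le m^{1/4}$.*

*The upper bounds hold for all sequences of improving moves and any number of strategies.*

*Proof.* Let $B=\lfloor m/(221n\log m)\rfloor$, and suppose that $B\ge1$. Put $U=W_\theta(n-1,B)=|Z_2(n,B)|$. Then
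$$U\le(2B+1)^{n-1}\le m^{n-1}\le(m^2)^{\lfloor n/2\rfloor}.$$
Theorem 6 with $p=m^2$ uses at most $220Bn\log m+n\le m$ resources, so
$$T_\theta(n,m)\ge\big\lfloor U^{1-3/(2\log m)}/32\big\rfloor.\tag{4}$$

For part 1, the upper bound is $V_c(n,m)\le(m+1)^n$. The lower bound is zero unless $m\ge2^{16}n^2\log m$, in which case $B\ge m/(442n\log m)\ge1$. We have $U\ge(B/n)^{n-1}$ and $U^{3/(2\log m)}\le2^{3(n-1)/2}$. Thus (4) is at least $\lfloor(B/(128n))^{n-1}\rfloor$, and $442\cdot128<2^{16}$.

For part 2, put $Y=M^nm^\delta$. Since $\log Y=\Theta(n+\log m)$, any fixed power of $n\log m$ is $Y^{o(1)}$, uniformly in $n$. By (3) and Lemma 9, $V_c(n,m)\le Cn^\delta Y$. For large $m$, the assumption $n\le m^{1/4}$ gives $B\ge n^2$. Lemma 9 then gives $U\ge Y/(n\log m)^{\mathcal O(1)}$, and (4) completes the proof. □

For example, the bases $3$ and $3/2$ both have Mahler measure $3$, so both have worst case $(3^nm)^{1+o(1)}$ in this range.

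### VARIANT: $k$-DCG WITH LOGARITHMIC LOAD

We now turn to the setting of Irfan et al. [2024, Theorem 13], where $\theta=e$, $L=\mathcal O(\log n)$, and the coefficients are polynomial in $n$. With integer parameters, every such game has $\mathbf z\cdot\mathbf d_i=0$ for all but $\mathcal O(\log n)$ players.

**Theorem 11.** *Fix $\theta>1$, and consider $\theta$-exponential $k$-DCGs with total load $L$.*

1. *If $L=\mathcal O(\log n)$ and all $a_r,b_r\le n^{\mathcal O(1)}$, the best-response algorithm stops within $(nm)^{\mathcal O(\log n)}$ steps. If in addition $\theta$ is algebraic or $L=\mathcal O(1)$, it stops within $(nm)^{\mathcal O(1)}$ steps.*
2. *If $\theta$ is transcendental, then for every integer $2\le L\le\log n$ there is such a game that forces $n^{(1-o(1))(L-1)}$ steps as $n\to\infty$. It has $k=2$, unit demand vectors, $a_r=1$, $b_r=0$, $m\le n$ and $p\le n^2$.*

*Proof.* For part 1, let $w_i=\mathbf z\cdot\mathbf d_i$, and let $H\ge1$ be an integer bound on the coefficients. We use the weighted potential of Harks et al. [2011] and Irfan et al. [2024],
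$$\Phi'(\mathbf s)=\sum_ra_r\theta^{\mathbf z\cdot\mathbf x_r(\mathbf s)}+\sum_i\sum_{r\in s_i}b_r(1-\theta^{-w_i}).$$
Adding player $i$ to a resource raises $\Phi'$ by $1-\theta^{-w_i}$ times the new cost of that resource. So every improving move of a player with $w_i>0$ lowers $\Phi'$.

There are at most $L$ such players. Hence $\theta^L\Phi'=Q(\theta)$ for an integer polynomial $Q$ with $\deg Q\le2L$ and $\|Q\|_1\le(2L+1)mH$. These players therefore make fewer than $W=W_\theta(2L+1,(2L+1)mH)$ moves in total.

A player with $w_i=0$ changes neither $\Phi'$ nor any resource cost. It makes at most one best response in any period during which no player of positive weight moves. The total number of steps is thus at most $(n+1)W$. Lemma 9 gives the stated bounds, taking $d=\max\{2L+1,\delta\}$ in the algebraic case.

For part 2, take the game of Theorem 10 with $L$ players and at most $n-1$ resources. Set $\mathbf z=(1,0)$, and give these players demand $(1,0)$. Add $n-L$ players with demand $(0,1)$, whose only strategy is one common new resource. The game forces $\lfloor((n-1)/(2^{16}L^2\log n))^{L-1}\rfloor$ steps, which is $n^{(1-o(1))(L-1)}$. □

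Since $e$ is transcendental, $L=\lfloor\log n\rfloor$ gives games of polynomial size that meet the hypotheses of Irfan et al. [2024, Theorem 13] and force $n^{(1-o(1))\log n}$ steps. Their argument does still bound the number of moves in which a player of positive weight gains at least one unit.

## 5 STRUCTURED COSTS

We next show that a weak form of the usual integrality assumption is necessary for polynomial convergence.

We use Freiman's theorem [Freiman, 1973; Tao and Vu, 2006, Chapter 5]. It states that for each $K$ there are constants $d$ and $f$ with the following property. Every finite non-empty $A\subset\mathbb R$ with $|A+A|\le K|A|$ lies in a set $\{\omega_0+\sum_{i=1}^d\lambda_i\omega_i:\lambda_i\in\{0,\dots,L_i-1\}\}$ with $\prod_iL_i\le f|A|$.

**Theorem 12.** *For any cost function $c$, the following are equivalent.*

- *(a) All sequences of improving moves in $c$-games have length polynomial in $n$ and $m$.*
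- *(b) From every profile of every $c$-game, some sequence of improving moves of length polynomial in $n$, $m$ and $p$ reaches a PSNE.*
- *(c) There is a constant $C$ with $V_c(n,n)\le n^C$ for all $n\ge2$.*
- *(d) There is a constant $C$ such that, for every $n\ge2$, the numbers $c(1),\dots,c(n)$ are integer combinations of a common set of at most $C$ reals, with coefficients of absolute value at most $n^C$.*

*Proof.* Clearly (a) implies (b). Theorem 8 with $m=n$ shows that (b) implies (c), since its exponent is at least $1/2$ for $n\ge3$. Under (d) we have $V_c(n,m)\le(2mn^{C+1}+1)^C$, which gives (a).

Assume (c). Let $A_0=\{F(0),\dots,F(n)\}$ and $A_{j+1}=A_j+A_j$. These sets are nested because $0\in A_0$. For $J=\lfloor\log n\rfloor$, we have $|A_J|\le V_c(n,n)\le n^C\le4^{CJ}$. Hence $|A_j+A_j|\le4^C|A_j|$ for some $j<J$.

Apply Freiman's theorem to this $A_j$, which contains $A_0$. Each $c(x)=F(x)-F(x-1)$ is then an integer combination of $\omega_1,\dots,\omega_d$ with coefficients of absolute value at most $fn^C$. The constants $d$ and $f$ depend only on $C$, so (d) holds. □

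### POWER AND LOGARITHMIC COSTS

We need two classical facts.

- For distinct primes $\ell_1,\dots,\ell_s$ and an integer $v\ge2$, the products $\prod_i\ell_i^{e_i/v}$ with integers $0\le e_i<v$ are linearly independent over $\mathbb Q$ [Besicovitch, 1940].
- If $x_1,x_2$ are linearly independent over $\mathbb Q$, and so are $y_1,y_2,y_3$, then some $e^{x_iy_j}$ is transcendental. This is the six exponentials theorem [Lang, 1966].

**Corollary 13.** *For real $\gamma$, the cost $x^\gamma$ satisfies the conditions of Theorem 12 if and only if $\gamma$ is a non-negative integer. For every other rational $\gamma$, and for the cost $\ln(1+x)$, we have $V_c(n,n)\ge2^{\Omega(n/\log n)}$, and there are $n$-player $c$-games of polynomial size that force $2^{\Omega(n/\log n)}$ steps.*

*Proof.* Non-negative integers $\gamma$ satisfy (d). If $\gamma$ is irrational, apply the six exponentials theorem to $1,\gamma$ and $\ln2,\ln3,\ln5$. It shows that $\ell^\gamma$ is transcendental for some $\ell\in\{2,3,5\}$. The values $c(\ell^j)$, $j\ge0$, are then linearly independent over $\mathbb Q$, so (d) fails.

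For the remaining costs, give resource $x\in\{1,\dots,n\}$ either load $x$ or load $x-1$. This shows that $V_c(n,n)$ is at least the number of distinct subset sums of $c(1),\dots,c(n)$.

Let $\ell$ range over the $\Omega(n/\log n)$ primes up to $n$. The numbers $\ell^\gamma$ have distinct subset sums. For non-integer rational $\gamma$ this follows from Besicovitch's theorem, and for negative integers $\gamma$ the sums have different denominators. For $c(x)=\ln(1+x)$, the numbers $c(\ell-1)$ have distinct subset sums by unique factorization. Now apply Theorem 8 with $m=n$. □

## 6 COMPUTATIONAL COMPLEXITY

An algorithm need not follow improving moves. To address all algorithms, we reduce from the following problem, which is PLS-complete [Johnson et al., 1988].

An instance of LOCALOPT is a Boolean circuit of fan-in two that computes a successor map $S:\{0,1\}^\nu\to\{0,1\}^\nu$ and a non-negative integer $v(x)$ in binary. The task is to find $x$ with $v(S(x))\le v(x)$. The *size* $N$ of an instance is its total number of inputs, gates and outputs.

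The Boolean encoding below is due to Krentel [1990], and we follow its presentation by Scheder and Tantow [2025]. Our addition is its realization with a prescribed cost function and few players.

**Lemma 14.** *Suppose that $n\ge4$ and $|Z_4(n,B)|\ge2^{4N}$. Every LOCALOPT instance of size $N$ can be transformed into a $c$-game in which each PSNE yields a solution. The game has $n$ players, $\mathcal O(BN+n)$ resources and at most $2^{\lceil2N/n\rceil}$ strategies per player. Given advice depending only on $c,n,B,N$, the transformation takes time polynomial in $n$, $B$, $N$ and $2^{N/n}$.*

*Proof.* Take two copies of the circuit, with a Boolean variable for each input and gate. One further variable selects the *active* copy. Consider the following conditions, in decreasing order of priority.

1. For each gate in topological order, and each copy: if the copy is active, the gate is correctly evaluated.
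2. For each bit of $v$, most significant first: this bit is 1 in the active copy.
3. For each copy and each $i\le\nu$: if the copy is active, bit $i$ of its successor output equals input $i$ of the other copy.
4. For each gate in topological order, and each copy: the gate is correctly evaluated.

There are at most $2N$ variables and $4N$ conditions, each on at most four variables. Distribute the variables evenly among the players, and let a label be an assignment to a player's variables. The indicator that a condition is violated is a sum of at most 16 4-patterns.

Lemma 3 gives $4N$ weights in $Z_4(n,2B)$, and their integer coefficient vectors form the advice. Assign larger weights to conditions of higher priority, and let $\Psi$ be the total weight of the violated conditions. Lemma 4 gives the game. By (1), at a PSNE no flip of one variable can repair a violated condition while leaving all conditions of higher priority unchanged.

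At a PSNE the active copy is therefore correct, since otherwise we could flip its first wrong gate. Let $x$ be its input. Flipping a variable of the inactive copy does not affect groups 1 and 2. By group 3, the inactive input must then be $S(x)$. Flipping an inactive gate does not affect group 3 either, so by group 4 the inactive copy is also correct.

Switching the active copy thus keeps group 1 satisfied. If $v(S(x))>v(x)$, the first condition of group 2 that changes would be repaired. Hence $x$ is a solution. □

**Theorem 15.**

1. *Suppose that $V_c(n,n)\ge2^{n^\eta}$ for some $\eta>0$ and all large $n$. If a PSNE of $c$-games with at most two strategies per player can be found in polynomial time, then every problem in PLS is solved by circuits of polynomial size.*
2. *Let $\theta>1$ be transcendental. Suppose that a PSNE can be found in polynomial time in $\theta$-exponential 2-DCGs with unit demand vectors, $a_r=1$, $b_r=0$ and $L\le\log n$. Then LOCALOPT instances of size $N$ are solved by circuits of size $2^{\mathcal O(\sqrt N)}$.*

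*Proof.* For part 1, Lemma 7 gives $|Z_4(n,n^5)|\ge2^{n^\eta}/n^{\mathcal O(1)}$. Choose $n\ge\max\{4,2N\}$, polynomial in $N$, for which this is at least $2^{4N}$. Apply Lemma 14 and hard-wire the advice.

For part 2, let $d=\lceil\sqrt N\rceil$, $L=d+3$ and $B=d\,2^{4d}$. By (3) and Lemma 9, $|Z_4(L,B)|\ge2^{4d^2}\ge2^{4N}$. Lemma 14 gives a game with $L$ players and size $2^{\mathcal O(\sqrt N)}$. Extend it to $n=2^L$ players as in Theorem 11, and hard-wire the advice. □

By Corollary 13, part 1 applies to $\sqrt x$, $x^{3/2}$, $1/x$ and $\ln(1+x)$, although the description of a $c$-game contains no numerical data.

## 7 CONCLUSION

For unweighted congestion games with identical resources, the number of possible values of the potential determines the worst-case convergence time, up to the losses stated in Theorem 8. This gives nearly tight bounds for exponential costs and a characterization of polynomial convergence. It also shows that the polynomial guarantee of Irfan et al. [2024] for base $e$ and logarithmic load must be replaced by a quasi-polynomial one.

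Some questions remain open. For a transcendental base and fixed $n$, the exponent of $m$ is located only between $n-1$ and $n$. Our games have general, player-specific strategy sets, and we have not proved the same bounds for network games. The reductions in Section 6 are non-uniform, because Lemma 3 does not find the weights efficiently.

## APPENDIX: EXPONENTIAL COST FUNCTIONS

*Proof of Lemma 9.* Each of the $d$ coefficients has at most $2B+1$ possible values, which gives the first bound. If $\theta$ is transcendental, the polynomials with coefficients in $\{0,\dots,\lfloor B/d\rfloor\}$ take distinct values, which gives the second. From now on, $\theta$ is algebraic and constants depend only on $\theta$.

*Upper bound.* Map each integer polynomial $Q$ to $(Q(\theta_1),\dots,Q(\theta_\delta))$. Two polynomials have the same image exactly when they agree at $\theta$. Let $\Lambda_j$ be the image of the polynomials of degree less than $j$.

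For $j\ge\delta$, the polynomial $aX^j$ is congruent modulo $P$ to an integer polynomial of lower degree. Hence $[\Lambda_{j+1}:\Lambda_j]\le a$, and $\Lambda_d$ is a union of at most $a^{d-\delta}$ cosets of $\Lambda_\delta$.

Let $E$ be the $\delta$-dimensional real space of vectors in $\mathbb C^\delta$ that take complex conjugate values at complex conjugate roots. The roots are distinct, so $\Lambda_\delta$ is a full-rank lattice in $E$. The images that we count lie in the body
$$\{y\in E:|y_i|\le R_i\text{ for all }i\},\qquad R_i=B\max\{1,|\theta_i|\}^d\ge1.$$
Adding a fundamental cell of $\Lambda_\delta$ to this body enlarges each radius by at most a constant. By comparing volumes, each coset has $\mathcal O(\prod_iR_i)$ points in the body. The total is $\mathcal O(a^d\prod_iR_i)=\mathcal O(B^\delta M^d)$.

*Lower bound.* Let $J=\lfloor B/d\rfloor\ge d$, $s=d-\delta$ and $h=\|P\|_1$. Consider the $J^d$ polynomials of degree less than $d$ with coefficients in $\{0,\dots,J-1\}$, and group them into classes by their value at $\theta$. If $s=0$, all values differ and we are done. So assume $s\ge1$.

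Form the $s\times d$ matrix whose rows are the coefficient vectors of $P,XP,\dots,X^{s-1}P$. The distance of any row from the span of the earlier rows equals $\|PR\|_2$ for some monic real polynomial $R$. By Landau's inequality, the 2-norm of a polynomial is at least its Mahler measure. That measure is multiplicative and is at least 1 for monic polynomials, so each distance is at least $M$. The Gram determinant is therefore at least $M^{2s}$. There are $\binom d\delta\le d^\delta$ maximal minors, so by the Cauchy–Binet formula one of them has absolute value $\mu\ge M^sd^{-\delta/2}$.

By Gauss's lemma, two polynomials in one class differ by $PR$, where $R\in\mathbb Z[X]$ has degree less than $s$. Attach to each member $Q$ of the class the cell
$$\Big\{Q+P\sum_{j<s}t_jX^j:\ 0\le t_j<1\Big\}.$$
These cells are disjoint and lie in one affine space of dimension $s$. Projection onto the columns of the chosen minor is injective on that space. Each projected cell has volume $\mu$, and all of them lie in one cube of side $J+h$. A class therefore has at most $(J+h)^s/\mu$ members. Since $s\le J$,
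$$W_\theta(d,B)\ge\frac{J^dM^sd^{-\delta/2}}{(J+h)^s}\ge e^{-h}J^\delta M^{d-\delta}d^{-\delta/2}.$$
The claim follows from $J\ge B/(2d)$. □
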